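# CONVERGENCE RATES AND MINIMAX BOUNDS FOR LARGE VOLATILITY MATRICES UNDER ARBITRARY OBSERVATION TIMES AND UNBOUNDED VOLATILITY

Claude

*Autonomous unpublished manuscript*

Rate theory for large sparse integrated volatility matrices assumes nearly regular sampling, and its sharp results also assume bounded volatility. This paper removes both conditions. Prices are continuous, volatility paths lie in an $L^\beta$ ball with $\beta>2$, and the noise is serially independent with bounded variance. For any nonsynchronous deterministic design, a threshold estimator that uses these bounds has error of order $\pi(p)\rho^{1-\delta}$. Here $\pi(p)$ and $\delta$ describe the sparsity, and $\rho$ is a modulus of the design. Under a size condition on $\pi(p)$, this rate is minimax in the matrix $\ell_1$-norm for each design, up to constants if $\delta=0$ and up to an iterated logarithm if $\delta>0$. We also give a spectral-norm lower bound when half of the assets share the worst sampling pattern. The upper bound extends to observations at stopping times.

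## 1. INTRODUCTION

Trades in a large collection of assets arrive unevenly. Some assets are halted, some are almost inactive for part of the day, and volatility may be high exactly when few prices are recorded. It is therefore natural to ask how accurately a given set of observation times allows a large volatility matrix to be estimated.

Wang and Zou (2010) introduced threshold estimation of such matrices. For $p$ assets observed with gaps of order $1/n$, and with $\beta$ finite volatility moments, Tao, Wang, and Chen (2013), henceforth TWC, proved the rate $\pi(p)(n^{-1/4}p^{2/\beta})^{1-\delta}$ up to a slowly growing factor. They conjectured that it is optimal and remarked that their sampling condition could be weakened. Kim, Wang, and Zou (2016) treated further estimators under moment conditions. For bounded volatility, sub-Gaussian noise, and an equispaced grid, Tao, Wang, and Zhou (2013) found the minimax rate $\pi(p)(n^{-1/4}\sqrt{\log p})^{1-\delta}$. Fan and Kim (2018) and Shin, Kim, and Fan (2023) used truncation to accommodate heavy tails, keeping volatility bounded and gaps of order $1/n$.

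In fixed dimension, Bibinger, Hautsch, Malec, and Reiss (2014) allow designs generated by smooth positive densities. Koike (2016) allows endogenous times whose gaps are $o_P(n^{-\xi})$ for every $\xi<1$. A recent preprint (arXiv:2612.07201) shows that, without noise, one long gap can govern the deviations of the Hayashi–Yoshida estimator.

This paper improves the main theorem of TWC by deleting its sampling assumption and determining what replaces the rate. We work with continuous prices, serially independent noise with a known variance bound, and a known $L^\beta$ bound on the volatility paths, $2<\beta\le\infty$. The rate is $\pi(p)\rho^{1-\delta}$, where $\rho$ measures how much covariation can be hidden in poorly observed periods.

For each deterministic design, and under the size condition (14), we prove a lower bound in the $\ell_1$-norm. It matches the rate when $\delta=0$, and matches it up to an iterated logarithm otherwise. In contrast to regular sampling, the cost of dimension may be smaller than $\sqrt{\log p}$, and the exponent of $n$ may depend on $\beta$. Under the assumptions of TWC themselves, our bound reduces $p^{2/\beta}$ to $p^{3/(2\beta)}\sqrt{\log p}$.

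Section 2 sets out the model and Section 3 constructs the estimator. Section 4 states the upper and lower bounds, and Section 5 evaluates them for particular designs. Section 6 contains the proofs.

## 2. THE MODEL SETUP

Let $p\ge3$ and $L=\log p$. On a filtered space satisfying the usual conditions, the log prices $\mathbf X=(X_1,\dots,X_p)^T$ follow

$$d\mathbf X(t)=\boldsymbol\mu_t\,dt+\boldsymbol\sigma_t^T\,d\mathbf B_t,\qquad t\in[0,1],\tag{1}$$

where $\mathbf B$ is an $(\mathcal F_t)$-Brownian motion and the coefficients are predictable. Put $\boldsymbol\gamma(t)=\boldsymbol\sigma_t^T\boldsymbol\sigma_t$. The target is $\boldsymbol\Gamma=\int_0^1\boldsymbol\gamma(t)\,dt$.

Asset $i$ is recorded at finitely many stopping times $0<t_{i1}<\dots<t_{in_i}\le1$, and the records are

$$Y_i(t_{i\ell})=X_i(t_{i\ell})+\varepsilon_i(t_{i\ell}).\tag{2}$$

The numbers $n_i$ may be random, and the times may depend on prices and volatility. Nothing else is assumed about them. Write $N_i(I)$ for the number of observation times of asset $i$ in a set $I$.

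The estimator takes as inputs noise variance bounds $\eta_i>0$, an exponent $\beta\in(2,\infty]$, and a level $\Lambda>0$. Define

$$\Lambda_i=\|\gamma_{ii}+\mu_i^2\|_{L^\beta[0,1]},\qquad \Delta=\Big(\max_i\Lambda_i^2/\Lambda^2-1\Big)_+ .\tag{3}$$

Thus $\Delta=0$ when all the paths lie in the $L^\beta$ ball of radius $\Lambda$. Our upper bounds also cover $\Delta>0$.

## 3. LARGE VOLATILITY MATRIX ESTIMATION

### 3.1. Clipped Block Realized Volatility Matrix

Fix a trial accuracy $R>0$. Set $\tau=R/L$ and

$$\psi(z)=\max\{-\tau,\min(z,\tau)\},\qquad \phi(v)=\min(v,v^2/\tau),$$

$$b(h)=\Lambda h\,\min\Big\{(\Lambda/R)^{1/(\beta-1)},\ (L\Lambda^2h/R^2)^{1/(\beta-2)}\Big\}.\tag{4}$$

For $\beta=\infty$ this means $b(h)=\Lambda h$. The number $b(h)$ is the noise variance that we tolerate in an average taken over a period of length $h$.

For a pair $i\le j$, start from $T_0=0$. For $k\ge1$ and $u\in\{i,j\}$, define

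$$W_{uk}(t)=1\wedge\sum_{\ell:\,T_{k-1}<t_{u\ell}\le t}\frac{b(t_{u\ell}-T_{k-1})}{\eta_u},\qquad T_k=1\wedge\inf\{t:W_{ik}(t)=W_{jk}(t)=1\}.\tag{5}$$

The $T_k$ are stopping times. Block $k$ is $(T_{k-1},T_k]$, and its length is $h_k$. It is *complete* if $W_{ik}(T_k)=W_{jk}(T_k)=1$. The complete blocks are the first $K$, say, and $T_{K+1}=1$.

For $1\le k\le K$, let $\bar Y_{uk}=\int Y_u\,dW_{uk}$. This is a weighted average of the observations in block $k$, and each weight is known when its observation arrives. Define

$$\hat\Gamma_{ij}(R)=\sum_{k=2}^{K-2}\psi\Big((\bar Y_{i,k+1}-\bar Y_{ik})(\bar Y_{j,k+2}-\bar Y_{j,k-1})\Big).\tag{6}$$

The observation times determine the choice of $R$. Call $R$ *admissible* for the pair if

$$\sum_{k=1}^{K+1}\phi\big(b(h_k/2)\big)\le2R.\tag{7}$$

Let $R_{ij}$ be the smallest admissible point of the grid $\{2^{1-m}\Lambda:0\le m\le m_0\}$. We take $m_0=\max_i n_i$ for deterministic times and $m_0=p$ otherwise. Theorem 1 shows that $2\Lambda$ is always admissible. Set $\hat\Gamma_{ij}=\hat\Gamma_{ji}=\hat\Gamma_{ij}(R_{ij})$ and $R_{ji}=R_{ij}$.

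**Remark 1.** Local averaging comes from the pre-averaging method (Jacod, Li, Mykland, Podolskij, and Vetter, 2009; Christensen, Kinnebrock, and Podolskij, 2010). The product in (6) is the correction of Zhou (1996), applied to block averages. Clipping follows Catoni (2012) and Fan and Kim (2018). Rule (5) generalizes the pairwise refresh times of Fan, Li, and Yu (2012). What makes the estimator suit every design is the choice of weights (4)–(5), together with the test (7).

### 3.2. Regularization under Sparsity

We use the sparsity condition of Wang and Zou (2010) and TWC:

$$\sum_{j=1}^p|\Gamma_{ij}|^\delta\le\Theta\,\pi(p),\qquad i=1,\dots,p.\tag{8}$$

Here $0\le\delta<1$, $0^0=0$, $\pi(p)$ is deterministic, and $\Theta$ is a positive random variable. As in covariance thresholding (Bickel and Levina, 2008), small entries are removed. The final estimator $\tilde{\boldsymbol\Gamma}$ has entries

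$$\tilde\Gamma_{ij}=\operatorname{sign}(\hat\Gamma_{ij})\big(|\hat\Gamma_{ij}|-\varpi_{ij}\big)_+,\qquad\varpi_{ij}=8C_0R_{ij},\tag{9}$$

where $C_0$ is the constant in Theorem 1. It does not use $\delta$, $\pi(p)$, or $\Theta$.

## 4. ASYMPTOTIC THEORY

Write $\|\cdot\|_1$ for the largest absolute column sum of a matrix and $\|\cdot\|_2$ for its spectral norm. For symmetric matrices, $\|\cdot\|_2\le\|\cdot\|_1$.

**Assumption A1.** Each $\Lambda_i$ is finite almost surely.

**Assumption A2.** Given $\mathcal F_1$, the noise vectors at distinct time points are independent, and $\varepsilon_i(t_{i\ell})$ has mean zero and variance at most $\eta_i$.

The noises of different assets at the same time may be dependent.

We now define the modulus of the design. A *configuration* consists of finitely many disjoint open intervals $I_k\subset(0,1)$, levels $g_k>0$, and weights $a_k\in(0,1]$ such that

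$$\Big\|\sum_kg_k1_{I_k}\Big\|_{L^\beta[0,1]}\le\Lambda,\qquad\sum_ka_k^2\le L.\tag{10}$$

With $v_k=g_k|I_k|$, its *value* is $\theta=\sum_ka_kv_k$. It is *blind* for asset $i$ if

$$v_kN_i(I_k)\le\eta_i\quad\text{for all }k.\tag{11}$$

Condition (11) says that the price variance $v_k$ is no larger than the noise variance bound for an average of all the observations in $I_k$. Put

$$\rho_i=\sup\{\theta:\text{the configuration is blind for asset }i\},\qquad\rho=\max_i\rho_i,\qquad r=\rho\vee2^{-m_0}\Lambda .$$

Since $\sum v_k\le\Lambda$, we have $\rho_i\le\Lambda$. The longest gap between observations gives $\rho_i\ge\Lambda/(n_i+1)$. Hence $r=\rho$ for deterministic times.

**THEOREM 1.** *Assume (1)–(2) and A1–A2, with $2<\beta\le\infty$. Fix $i\le j$ and a nonrandom $R>0$. There is a random variable $\xi\ge0$ with $\mathbb Ee^\xi\le9$ such that, on the event that $R$ is admissible,*

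$$|\hat\Gamma_{ij}(R)-\Gamma_{ij}|\le C_0R\,(1+\Delta+\xi/L).\tag{12}$$

*The constant $C_0$ depends only on $\beta$. Moreover, $R$ is admissible whenever $R>\rho_i\vee\rho_j$.*

**THEOREM 2.** *Assume also (8). There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le1/p$ and $P(\zeta>0)\le1/p$ such that*

$$\|\tilde{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_2\le\|\tilde{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_1\le C\big\{\Theta\,\pi(p)\,r^{1-\delta}+r\,(p\Delta+\zeta)\big\},\tag{13}$$

*where $C$ depends only on $\beta$.*

For the lower bound, fix any deterministic design. Let $\mathcal P$ be the class of models (1)–(2) on this design that satisfy A2, $\max_i\Lambda_i\le\Lambda$, and (8) with $\Theta=1$. The minimax risks are

$$\mathfrak R_d=\inf_{\check{\boldsymbol\Gamma}}\sup_{\mathcal P}\mathbb E\|\check{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_d,\qquad d=1,2.$$

Let $\chi=1$ if $\delta=0$, and $\chi=\log(e\Lambda/\rho)$ if $\delta>0$.

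**THEOREM 3.** *Let $2<\beta\le\infty$ and $\epsilon,c_1\in(0,1)$. There are $c>0$ and $p_0$, depending only on $(\epsilon,c_1)$, and $C$, depending only on $\beta$, such that the following holds for every deterministic design with $p\ge p_0$ and*

$$8\Lambda^\delta\le\pi(p)\le p^{1-\epsilon}(\rho^2/\Lambda)^\delta.\tag{14}$$

*(a) We have*

$$c\,\pi(p)\{\rho/\log(e\chi)\}^{1-\delta}\le\mathfrak R_1\le C\pi(p)\rho^{1-\delta}.$$

*(b) If some configuration of value at least $c_1\rho$ is blind for at least $p/2$ assets, then*

$$c\,\pi(p)(\rho/\chi)^{1-\delta}\le\mathfrak R_2\le C\pi(p)\rho^{1-\delta}.$$

*(c) Suppose that a configuration with equal weights has value at least $c_1\rho$. If it is blind for one asset, (a) holds with $\chi$ replaced by 1. If it is blind for at least $p/2$ assets, so does (b).*

Moment conditions can take the place of the pathwise bound.

**COROLLARY 1.** *Assume (1)–(2), A2, and (8), with deterministic times, $\mathbb E\Theta=O(1)$, and $\max_i\mathbb E\Lambda_i^\beta=O(1)$ for some $2<\beta<\infty$. Take $\Lambda=p^{2/\beta}$. Then, for every design,*

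$$\mathbb E\|\tilde{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_1=O\big(\pi(p)\rho^{1-\delta}+\rho\big).$$

*Suppose further that all gaps, including those at the ends of $[0,1]$, are $O(1/n)$, that $\max_i\eta_i=O(1)$, and that $\pi(p)\ge1$. Then*

$$\mathbb E\|\tilde{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_1=O\Big(\pi(p)\big[n^{-1/4}p^{3/(2\beta)}\sqrt{\log p}\big]^{1-\delta}\Big),\tag{15}$$

*provided the bracket is at most 1. Bound (15) also holds for $\beta=2$, with the tuning given in the proof.*

**Remark 2.** The assumptions of TWC imply the moment, noise, and sampling conditions of Corollary 1. Bound (15) is smaller than theirs by a power of $p$, so the rate conjectured to be optimal in their Remark 7 is not optimal. We do not claim that the exponent $3/(2\beta)$ is best possible. Our optimality statements concern the class $\mathcal P$.

**Remark 3.** For $\delta=0$, condition (14) reads $8\le\pi(p)\le p^{1-\epsilon}$, and Theorem 3 gives $\mathfrak R_1\asymp\pi(p)\rho$ for every design. The same holds for $\mathfrak R_2$ if all assets have the same times and noise bound, however irregular those times are. For $\delta>0$, we have not determined whether the factors involving $\chi$ are needed outside case (c).

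**Remark 4.** On an equispaced grid with $\Lambda=\eta_i=1$ and $n\ge L^2$, Proposition 1 below and Theorem 3(c) give the rate of Tao, Wang, and Zhou (2013). They do so without bounded volatility or sub-Gaussian noise. That paper allows finitely dependent noise, and Shin et al. (2023) allow price jumps. We treat neither.

## 5. EXAMPLES

This section computes $\rho_i$. For bounded volatility there is a closed form valid for all designs. Starting at $x_0=0$, define

$$x_k=1\wedge\inf\{x>x_{k-1}:\Lambda(x-x_{k-1})N_i((x_{k-1},x])\ge\eta_i\},$$

and stop on reaching 1. Let $d_1\ge d_2\ge\cdots$ be the lengths of the cells $(x_{k-1},x_k]$, arranged in decreasing order.

**PROPOSITION 1.** *(a) If $\beta=\infty$, then, with absolute constants,*

$$\rho_i\asymp\Lambda\Big\{\sum_{k\le L}d_k+\Big(L\sum_{k>L}d_k^2\Big)^{1/2}\Big\}.$$

*In (b) and (c), let $2<\beta\le\infty$, $\Lambda=\eta_i=1$, and $n\ge L^2$.*

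*(b) If the times are $\ell/n$, $1\le\ell\le n$, with those in an open interval of length $H\le1/2$ deleted, then*

$$\rho_i\asymp H^{1-1/\beta}+(L^2/n)^{1/4}.$$

*(c) If the times are $(\ell/n)^{1/(1+\alpha)}$, $1\le\ell\le n$, where $\alpha\ge0$ and $\alpha\ne2-3/\beta$, then, with constants depending on $(\alpha,\beta)$,*

$$\rho_i\asymp(L^2/n)^{\varkappa},\qquad\varkappa=\min\Big\{\frac14,\ \frac{1-1/\beta}{2+\alpha-1/\beta}\Big\}.$$

*In (b) and (c), a blind configuration with equal weights attains the stated order.*

If all assets share one of the designs in (b) or (c), Theorem 3(c) gives $\mathfrak R_1\asymp\mathfrak R_2\asymp\pi(p)\rho^{1-\delta}$ for every $\delta$, for large $p$ and subject to (14).

Part (b) describes a trading halt. With bounded volatility, a halt of length $n^{-1/4}\sqrt{\log p}$ does not change the rate, although it is far longer than the gaps allowed by TWC. For a longer halt, the order of $\rho_i$ does not depend on $p$.

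In (c), trading intensity is proportional to $t^\alpha$. The regular rate survives when $\alpha<2-3/\beta$. Beyond that point, the exponents of both $n$ and $\log p$ depend on the integrability of volatility. These examples show that the high-dimensional rate cannot in general be found by multiplying a fixed-dimensional rate by $\sqrt{\log p}$.

## 6. PROOFS

Constants $C$ and $c$ may differ from line to line. We repeatedly use that $\phi$ is increasing and that $\phi(xv)\le x^2\phi(v)$ for $x\ge1$. In particular, $\phi(\sum_{l=1}^mv_l)\le m^2\sum_l\phi(v_l)$.

For a fixed pair $(i,j)$, let $v_{uk}=\int_{T_{k-1}}^{T_k}(\gamma_{uu}+\mu_u^2)\,dt$.

**LEMMA 1.** *Assume A2 and that $\gamma_{uu}+\mu_u^2$ is almost surely integrable for $u=i,j$. Construct (5)–(6) with any nonrandom $\tau>0$ and any nonrandom increasing $b$ with $b(0)=0$. There is $\xi\ge0$ with $\mathbb Ee^\xi\le9$ such that, for an absolute constant $C$,*

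$$|\hat\Gamma_{ij}(R)-\Gamma_{ij}|\le C\Big\{\tau(1+\xi)+\sum_{k=1}^{K+1}\big[\phi(b(h_k))+\phi(v_{ik})+\phi(v_{jk})\big]\Big\}.\tag{16}$$

**Proof.** Divide prices by $\sqrt\tau$, and divide $b$ and the $\eta_u$ by $\tau$. The weights do not change, so we may assume $\tau=1$. Then $|\psi|\le1$ and $|\psi(z)-z|\le z^2$.

*Step 1: representation.* Set $T_k=0$ for $k\le0$, and define the predictable step processes

$$\Psi_{uk}(t)=1_{(0,T_{k-1}]}(t)+\{1-W_{uk}(t-)\}1_{(T_{k-1},T_k]}(t).$$

Let $\bar\varepsilon_{uk}=\int\varepsilon_u\,dW_{uk}$ for $1\le k\le K$, and $\bar\varepsilon_{uk}=0$ otherwise. For complete blocks, summation by parts gives

$$\bar Y_{uk}=X_u(0)+\int_0^1\Psi_{uk}\,dX_u+\bar\varepsilon_{uk}.$$

Use this formula to define $\bar Y_{uk}$ for all other integers $k$. The weights in a complete block sum to one and are at most $b(h_k)/\eta_u$. Therefore

$$\mathbb E[\bar\varepsilon_{uk}^2\mid\mathcal F_1]\le b(h_k).\tag{17}$$

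Let $Z_k$ be the product inside $\psi$ in (6). It vanishes unless $0\le k\le K+1$. Thus $\sum_{k\ge0}\psi(Z_k)$ differs from the estimator by at most 5.

Put $f_k=\Psi_{i,k+1}-\Psi_{ik}$ and $f_k'=\Psi_{j,k+2}-\Psi_{j,k-1}$. Both take values in $[0,1]$ and vanish outside $J_k=(T_{k-2},T_{k+2}]$. Also, $f'_k=1$ wherever $f_k\ne0$, and $\sum_{k\ge0}f_k=1$ on $(0,1]$. Hence

$$A_k=\int f_kf_k'\gamma_{ij}\,dt\qquad\text{satisfies}\qquad\sum_{k\ge0}A_k=\Gamma_{ij}.$$

Let $M_k$ and $M_k'$ be the local martingale parts of $x_k=\int f_k\,dX_i$ and $x_k'=\int f_k'\,dX_j$. Define

$$S_k=\sum_{l=k-1}^{k+2}\{b(h_l)+v_{il}+v_{jl}\},\qquad Q_k=M_k^2+M_k'^2+S_k,$$

and put $\bar S_k=S_k^2\wedge1$ and $\bar Q_k=Q_k^2\wedge1$. These variables and $A_k$ are $\mathcal F_{T_{k+2}}$-measurable, and $|A_k|\le S_k$. We suppress $k$ in the next two steps where possible.

*Step 2: noise and drift.* The drift parts of $x$ and $x'$ are at most $(|J|S)^{1/2}$ in absolute value. It follows that

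$$|xx'-MM'|\le2|J|^{1/2}Q\le|J|+Q^2.$$

The two factors of $Z$ use noise from disjoint blocks. By A2 and (17),

$$\mathbb E[Z\mid\mathcal F_1]=xx',\qquad\mathbb E[Z^2\mid\mathcal F_1]\le(x^2+S)(x'^2+S)\le9Q^2.$$

Use these bounds when $Q\le1$, and $|\psi|\le1$ when $Q>1$. This gives

$$\big|\mathbb E[\psi(Z)\mid\mathcal F_1]-\psi(MM')\big|\le|J|+11\bar Q,\qquad\mathbb E[\psi(Z)^2\mid\mathcal F_1]\le9\bar Q.$$

Since $e^z\le1+z+z^2$ for $z\le1$, we obtain, for $0<c\le1$,

$$\mathbb E[e^{\pm c\psi(Z)}\mid\mathcal F_1]\le\exp\{\pm c\psi(MM')+c|J|+20c\bar Q\}.\tag{18}$$

*Step 3: the martingale part.* Let $\mathbb E_k$ denote expectation given $\mathcal F_{T_{k-2}}$. Stop the two stochastic integrals when the sum of their quadratic variations reaches 1. Call the stopped values $\tilde M,\tilde M'$ and their covariation $\tilde A$. They equal $M,M',A$ on $\{S<1\}$, and the stopped quadratic variations sum to at most $S\wedge1$.

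Itô's formula and the conditional Burkholder–Davis–Gundy inequality give

$$\mathbb E_k(\tilde M\tilde M'-\tilde A)=0,\qquad\mathbb E_k(\tilde M^4+\tilde M'^4)\le C\,\mathbb E_k\bar S.$$

Because $1(S\ge1)\le\bar S$ and $\tilde A^2\le\bar S$, we also have

$$\bar Q\le3(\tilde M^4+\tilde M'^4+\bar S),$$

$$|\psi(MM')-\psi(A)-(\tilde M\tilde M'-\tilde A)|\le5\bar S+(\tilde M\tilde M')^2.$$

Set $U^\pm=\pm\{\psi(MM')-\psi(A)\}+20\bar Q$. Then $|U^\pm|\le22$ and $(U^\pm)^2\le C\bar Q$. The preceding bounds show that $\mathbb E_kU^\pm$ and $\mathbb E_k(U^\pm)^2$ are both at most $C\,\mathbb E_k\bar S$. For a small absolute constant $c\le1/22$,

$$\mathbb E_k\exp(cU^\pm-\bar S/4)\le1+\big(cC+2c^2C-\tfrac14+\tfrac18\big)\mathbb E_k\bar S\le1.\tag{19}$$

*Step 4: summation.* For each sign and each residue class modulo 4, consider the sum

$$\sum_k\big[\pm c\{\psi(Z_k)-\psi(A_k)\}-c|J_k|-\bar S_k/4\big]$$

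over $k\ge0$ in that class. Its exponential has expectation at most 1. To see this for a finite partial sum, first condition on $\mathcal F_1$. The $Z_k$ in one class are then independent, so (18) applies to each factor. Next apply (19) successively, starting with the largest $k$. Fatou's lemma gives the claim for the full sum.

Let $\xi$ be the maximum of zero and these eight sums. Then $\mathbb Ee^\xi\le9$. The intervals $J_k$ in one class are disjoint, so

$$\Big|\sum_{k\ge0}\{\psi(Z_k)-\psi(A_k)\}\Big|\le4+\frac{4\xi}{c}+\frac1{4c}\sum_{k\ge0}\bar S_k.$$

Finally, $\bar S_k\le\phi(S_k)$ and $|A_k-\psi(A_k)|\le S_k1(S_k>1)\le\phi(S_k)$. Each $S_k$ is a sum of twelve terms, and each block enters four of the $S_k$. This proves (16). ∎

**Proof of Theorem 1.** For $\beta<\infty$ and $v,h>0$, definition (4) is equivalent to

$$v\le b(h)\iff Rh\Big(\frac v{\Lambda h}\Big)^\beta\le\phi(v).\tag{20}$$

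Suppose that $R$ is admissible. Since $b(h)\le2^{1+1/(\beta-2)}b(h/2)$, condition (7) gives $\sum_k\phi(b(h_k))\le CR$.

Let $x=(1+\Delta)^{1/2}$, so that $\Lambda_u\le x\Lambda$. If $\beta=\infty$, then $v_{uk}/x\le b(h_k)$. If $\beta<\infty$, then (20) and Jensen's inequality give, with sums over nonempty blocks,

$$\sum_k\phi(v_{uk}/x)\le\sum_k\phi(b(h_k))+R\sum_kh_k\Big(\frac{v_{uk}}{x\Lambda h_k}\Big)^\beta\le CR.$$

In both cases $\sum_k\phi(v_{uk})\le C(1+\Delta)R$. Lemma 1 now yields (12).

We turn to admissibility. For each nonempty block there is $u\in\{i,j\}$ with $W_{uk}(t)<1$ for all $t<T_k$. Assign the block to such a $u$, and let $I_k$ be its open second half. Each observation in $I_k$ contributes at least $b(|I_k|)/\eta_u$ to the sum in (5). Hence

$$b(|I_k|)\,N_u(I_k)\le\eta_u.\tag{21}$$

Suppose that (7) fails. Then $\sum\phi(b(|I_k|))>R$ over the blocks assigned to some $u$. By continuity there is $y\in(0,1)$ such that the numbers $v_k=y\,b(|I_k|)$ satisfy $\sum\phi(v_k)=R$ over those blocks. Put $g_k=v_k/|I_k|$ and $a_k=1\wedge(v_k/\tau)$. Then

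$$\sum a_kv_k=\sum\phi(v_k)=R,\qquad\sum a_k^2\le\tau^{-1}\sum\phi(v_k)=L.$$

For $\beta<\infty$, (20) gives $\sum|I_k|(g_k/\Lambda)^\beta\le\sum\phi(v_k)/R=1$. For $\beta=\infty$, we have $g_k\le\Lambda$ directly. By (21), this is a blind configuration for asset $u$ with value $R$. Thus $R\le\rho_u$. ∎

**Proof of Theorem 2.** By Theorem 1, every grid point above $\rho$ is admissible. Hence $R_{ij}\le2r$.

If $|\hat\Gamma_{ij}-\Gamma_{ij}|\le\varpi_{ij}$, then $\tilde\Gamma_{ij}$ lies between 0 and $\Gamma_{ij}$, and within $2\varpi_{ij}$ of the latter. Soft thresholding is 1-Lipschitz, so in all cases

$$|\tilde\Gamma_{ij}-\Gamma_{ij}|\le\min(|\Gamma_{ij}|,2\varpi_{ij})+\big(|\hat\Gamma_{ij}-\Gamma_{ij}|-\varpi_{ij}\big)_+.\tag{22}$$

The first term is at most $C|\Gamma_{ij}|^\delta r^{1-\delta}$. Write $\xi_{ij}(R)=\xi_{ji}(R)$ for the variable in Theorem 1. Since $L\ge1$, the second term is at most

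$$2C_0r\big\{\Delta+(\xi_{ij}(R_{ij})-7L)_+\big\}.$$

Define $\zeta=\sum_{i,j}\sum_R(\xi_{ij}(R)-7L)_+$. For deterministic times, $R$ takes only the nonrandom value $R_{ij}$. For random times, it runs over the $p+1$ grid points.

For each summand, both its mean and its probability of being positive are at most $9p^{-7}$. There are at most $p^2(p+1)$ summands, and $9(p+1)p^{-5}\le1/p$. Summing (22) over a column and using (8) proves (13). ∎

**Proof of Theorem 3.** The upper bounds follow from Theorem 2, because $\Delta=0$, $r=\rho$, and $\rho\le\Lambda^\delta\rho^{1-\delta}\le\pi(p)\rho^{1-\delta}$.

For the lower bounds, we test mixtures row by row, as in Cai and Zhou (2012). We control the mixtures by the soft-covering idea of Wyner (1975). The required form of it is proved in Step 3.

*Step 1: choice of configuration.* For the $\ell_1$ bound we need a configuration that is blind for one asset and satisfies

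$$\max_ka_k^2\le\min_ka_k^\delta.\tag{23}$$

For the spectral bound we need one that is blind for at least $p/2$ assets, with equal weights unless $\delta=0$. Condition (23) is automatic for equal weights and for $\delta=0$. Thus nothing needs to be done in case (c) or when $\delta=0$.

Otherwise, start from a blind configuration of value $\theta_0\ge c_1\rho$. Halve its weights, and delete the intervals whose weight is then at most $\theta_0/(4\Lambda)$. The remaining value is at least $\theta_0/4$, and the weights lie in $(\theta_0/(4\Lambda),1/2]$.

This range is covered by at most $C\log(e\chi)$ intervals of the form $(x^2,x]$. Keeping the best one gives (23) and value at least $c\rho/\log(e\chi)$. The range is also covered by at most $C\chi$ intervals $(x/2,x]$. Keeping the best of these and rounding down gives equal weights and value at least $c\rho/\chi$.

Let $\theta$ be the value obtained. It suffices to prove the lower bound $c\,\pi(p)\theta^{1-\delta}$. Condition (14) implies $(\Lambda/\rho)^{2\delta}\le p$. Also, $\theta\ge c\rho/\chi$ and $\chi\le C(\Lambda/\rho)^{\epsilon/4}$. Therefore, for large $p$,

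$$\pi(p)(\Lambda/\theta^2)^\delta\le p^{1-\epsilon/2}.\tag{24}$$

*Step 2: a family of models.* Let $g(t)$ and $a(t)$ be the step functions of the configuration, equal to zero outside its intervals. Put $V=\sum v_k$, so that $\theta\le V\le\Lambda$. Define

$$q=\lceil(V/\theta)^\delta\rceil,\qquad w=\Big\lfloor\frac{\pi(p)}{8V^\delta}\Big\rfloor,\qquad s=qw,\qquad G=\Big\lfloor\frac p{4s}\Big\rfloor,\qquad\kappa^2=\frac{\epsilon}{12}.$$

We have $w\ge1$ and $\theta/V\ge\min_ka_k$. From (23) and (24), for large $p$,

$$\frac{\pi(p)}{16}\le s\theta^\delta\le\frac{\pi(p)}4,\qquad q\max_ka_k^2\le2,\qquad\frac qG\le4p^{-\epsilon/2}.\tag{25}$$

Choose *hub* assets for which the configuration is blind. For the $\ell_1$ bound take one hub. For the spectral bound take $sG$ hubs, divided into $s$ batches of size $G$. Choose $2sG$ other assets, called *followers*. Divide them into $q$ groups, each consisting of $2G$ cliques of $w$ assets. All prices start at zero, and the unused assets stay there.

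Let $F_{mz}$ and $B_i$ be independent Brownian motions. Every follower in clique $z$ of group $m$ has price $\int\sqrt g\,dF_{mz}$. Hub $i$ has a sign $\omega_i$ and one clique $z_{im}$ in each group, and its price satisfies

$$dX_i=\sqrt g\,\Big\{\omega_i\kappa a\sum_{m=1}^qdF_{m,z_{im}}+2^{-1/2}dB_i\Big\}.$$

All noises are independent and Gaussian, with variances $\eta_i$.

Give the signs independent uniform priors. Independently for each batch and group, assign hubs to cliques by a uniform random injection. A single hub counts as a batch of size one. Each clique is thus attached to at most $s$ hubs.

Every model in this family belongs to $\mathcal P$. By (25), all spot variances are at most $g$, so the $L^\beta$ bound holds. The covariation within a clique is $V$, and that between a hub and an attached follower is $\pm\kappa\theta$. Apart from covariations between distinct hubs, each row sum in (8) is therefore at most $wV^\delta+s\theta^\delta\le3\pi(p)/8$.

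When there are several hubs, their mutual covariations add at most $qs(\sum a_k^2v_k)^\delta$ to a row sum. If $\delta=0$, this equals $s$. For equal weights it equals $qs(\theta^2/V)^\delta\le2s\theta^\delta$. In either case it is at most $\pi(p)/2$, so (8) holds.

*Step 3: no sign can be recovered.* Fix a hub $i$, and condition on the parameters of all other hubs. The indices $z_{im}$ are then independent, and each is uniform on at least $G$ cliques. Reveal the collection $F$ of all factor paths. Given $F$, the other assets carry no further information about $\omega_i$.

The data vector of the hub is

$$\mathbf y=\omega_i\sum_m\mathbf U_{m,z_{im}}+\mathbf Z,\qquad\mathbf U_{mz}=\Big(\kappa\int_0^{t_{i\ell}}a\sqrt g\,dF_{mz}\Big)_\ell,$$

where $\mathbf Z\sim N(0,\boldsymbol\Sigma)$ collects the $B_i$ term and the noise. Let $\mathbf U$ be one of the identically distributed vectors $\mathbf U_{mz}$. We claim that

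$$\mathbb E\,\mathbf U^T\boldsymbol\Sigma^{-1}\mathbf U\le3\kappa^2L.\tag{26}$$

Indeed, $\boldsymbol\Sigma=\mathcal A\mathcal A^*$ for the operator

$$\mathcal A(f,\mathbf x)=\Big(2^{-1/2}\int_0^{t_{i\ell}}\sqrt g\,f\,dt+\sqrt{\eta_i}\,x_\ell\Big)_\ell$$

on $L^2[0,1]\oplus\mathbb R^{n_i}$. Since $\mathcal A^*\boldsymbol\Sigma^{-1}\mathcal A$ is an orthogonal projection, $\mathbf U=\mathcal A(f,\mathbf x)$ implies $\mathbf U^T\boldsymbol\Sigma^{-1}\mathbf U\le\int f^2+|\mathbf x|^2$.

On $I_k$, let $f$ equal $\sqrt2\,\kappa a_k/|I_k|$ times the increment of the factor over $I_k$, and let $f=0$ elsewhere. Then $\mathbb E\int f^2=2\kappa^2\sum a_k^2$. The remainder $\sqrt{\eta_i}\,x_\ell$ vanishes at times outside the intervals. Inside $I_k$ it is a Brownian bridge with variance at most $\kappa^2a_k^2v_k/4$. By (11), $\mathbb E|\mathbf x|^2\le\kappa^2\sum a_k^2/4$. This proves (26).

Let $\varphi_{\mathbf U}$ be the $N(\mathbf U,\boldsymbol\Sigma)$ density, and let $\bar\varphi=\mathbb E\varphi_{\mathbf U}$. Simultaneous diagonalization and a Gaussian integral give

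$$\int\frac{\mathbb E\varphi_{\mathbf U}^2}{\bar\varphi}=\det\big(\mathbf I+\boldsymbol\Sigma^{-1}\operatorname{Cov}\mathbf U\big)\le e^{3\kappa^2L}=p^{\epsilon/4}.$$

Write $F_m=(F_{mz})_z$. Given $F_m$, the density of $\mathbf U_{m,z_{im}}+\mathbf Z$ is an average of at least $G$ independent copies of $\varphi_{\mathbf U}$. Its expected chi-square divergence from $\bar\varphi$ is thus at most $p^{\epsilon/4}/G$. This also bounds the mutual information $\mathcal I(F_m;\mathbf U_{m,z_{im}}+\mathbf Z)$.

Fix either value of $\omega_i$. The pairs $(F_m,z_{im})$ are independent, so the chain rule and (25) give

$$\mathcal I(F;\mathbf y)\le\sum_m\mathcal I\big(F_m;\mathbf y\mid(F_l,z_{il})_{l\ne m}\big)\le\frac{q\,p^{\epsilon/4}}G\le4p^{-\epsilon/4}\le\frac18$$

for large $p$. The marginal laws of $F$ and $\mathbf y$ do not depend on the sign. By Pinsker's inequality, both joint laws are within total variation distance $1/4$ of the same product law. Every estimator of $\omega_i$ therefore errs with probability at least $1/4$.

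*Step 4: the risk.* Let $\mathbf e$ be the indicator vector of the followers. For a hub $i$, we have $(\mathbf e^T\boldsymbol\Gamma)_i=\omega_is\kappa\theta$. Apply Step 3 to the sign of $(\mathbf e^T\check{\boldsymbol\Gamma})_i$. Under the prior,

$$\mathbb E\big|\{\mathbf e^T(\check{\boldsymbol\Gamma}-\boldsymbol\Gamma)\}_i\big|\ge s\kappa\theta/4.$$

With one hub, this gives $\mathfrak R_1\ge s\kappa\theta/4$. With $sG$ hubs, the sum of these absolute errors is at most $\sqrt{sG}\sqrt{2sG}\,\|\check{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_2$. Hence $\mathfrak R_2\ge s\kappa\theta/(4\sqrt2)$. Finally, $s\theta\ge\pi(p)\theta^{1-\delta}/16$ by (25). ∎

**Proof of Proposition 1.** (a) Let

$$\mathcal K=\sup\Big\{\sum a_kd_k:0\le a_k\le1,\ \sum a_k^2\le L\Big\}.$$

The interiors of the cells satisfy (11) at level $\Lambda$, so $\rho_i\ge\Lambda\mathcal K$.

Conversely, take a blind configuration. If one of its intervals contains a whole cell of length $d$, that cell is not the last one. The cell then contains at least $\eta_i/(\Lambda d)$ observations, and (11) gives $v\le\Lambda d$ for this interval. Such intervals contribute at most $\Lambda\mathcal K$ to the value.

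Every other interval meets at most two cells. Give each cell the largest weight among the intervals of this kind that meet it. The squares of these weights sum to at most $2L$, so these intervals contribute at most $\sqrt2\Lambda\mathcal K$. Thus $\rho_i\le3\Lambda\mathcal K$.

The evaluation of $\mathcal K$ is the formula of Holmstedt (1970), familiar from Montgomery-Smith (1990). Put $D_1=\sum_{k\le L}d_k$ and $D_2=(L\sum_{k>L}d_k^2)^{1/2}$. By Cauchy–Schwarz, $D_1\le\mathcal K\le D_1+D_2$. If $D_2>0$ and the weights $Ld_k/D_2$, $k>L$, are all at most 1, they show that $\mathcal K\ge D_2$. Otherwise $D_2\le Ld_{\lfloor L\rfloor+1}\le2D_1$. This proves (a).

For (b) and (c), let $\rho_i(D)$ be the modulus restricted to configurations inside an interval $D$. Put $\Lambda_D=\Lambda|D|^{1-1/\beta}$. We use four facts.

First, cutting intervals shows that $\rho_i(\cdot)$ is subadditive over partitions. Second, Hölder's inequality gives $\rho_i(D)\le\Lambda_D$, with equality if the interior of $D$ contains no observation.

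Third, if $N_i(I)\ge\nu|I|/|D|-1$ for all open intervals $I\subset D$, then

$$\rho_i(D)\le\Lambda_D\sqrt{3Lh},\qquad h=\{\eta_i/(\nu\Lambda_D)\}^{1/2}+1/\nu.\tag{27}$$

To prove this, rescale $D$ to $[0,1]$, which changes $\Lambda$ into $\Lambda_D$. Intervals of length at most $2h$ contribute at most $2h\int g^2\le2h\Lambda_D^2$ to $\sum v_k^2$. A longer interval contains at least $\nu h$ observations, so it has $v_k\le\eta_i/(\nu h)\le\Lambda_Dh$. The longer intervals therefore contribute at most $h\Lambda_D^2$. Cauchy–Schwarz gives (27).

Fourth, suppose that $N_i(I)\le\nu|I|/|D|+1$ for all such $I$, and that $\Lambda_D\le\eta_i$. Split $D$ into $K_D=\lceil(\nu\Lambda_D/\eta_i)^{1/2}\rceil$ equal pieces, each with $v_k=\Lambda_D/(2K_D)$. They satisfy (11), and equal weights give

$$\rho_i(D)\ge\tfrac12\Lambda_D\min\{1,(L/K_D)^{1/2}\}.\tag{28}$$

(b) The halt has modulus $H^{1-1/\beta}$. A blind configuration outside the halt is blind for the full grid, so its value is $O((L^2/n)^{1/4})$ by (27). One side of the halt has length at least $1/4$, and (28) applied there gives the matching lower bound.

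(c) Let $t_0=(L^2/n)^{1/(2+\alpha-1/\beta)}$. For $t_0\le t\le1$, both counting conditions hold on $D=[t/2,t]$ with values of $\nu$ of order $nt^{1+\alpha}$. Moreover, $\nu\Lambda_D\ge cL^2$ and $\Lambda_D\le1$. By (27) and (28),

$$\rho_i([t/2,t])\asymp(L^2/n)^{1/4}\,t^{(2-3/\beta-\alpha)/4}.$$

Also, $\rho_i([0,t_0])\le t_0^{1-1/\beta}$, which equals the right-hand side at $t=t_0$. The sum over dyadic $t$ is geometric. It is dominated by $t=1$ if $\alpha<2-3/\beta$, and by $t\asymp t_0$ if $\alpha>2-3/\beta$. This gives the stated order, and (28) attains it with equal weights. ∎

**Proof of Corollary 1.** Since $(x^2-1)_+\le x^\beta$ for $x\ge0$ and $\beta\ge2$,

$$p\,\mathbb E\Delta\le p\,\Lambda^{-\beta}\sum_i\mathbb E\Lambda_i^\beta=O(1).$$

Taking expectations in (13) proves the first assertion.

Under the gap condition, (27) holds on $[0,1]$ with $\nu\asymp n$. Let $h$ be the quantity in (27), computed with $\max_i\eta_i$. If the bracket in (15) is at most 1, then $\Lambda\le n$, and so

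$$\rho\le\Lambda\sqrt{3Lh}\le C\,n^{-1/4}\Lambda^{3/4}\sqrt L.$$

This proves (15) for $\beta>2$.

For $\beta=2$, use $b(x)=\Lambda x$ in (5) and take every $R_{ij}$ equal to $R=\Lambda\sqrt{Lh}$. An interval longer than $2h$ contains at least $\nu h$ observations and violates (21). Hence all $h_k\le4h$. By $\phi(v)\le v^2/\tau$ and Cauchy–Schwarz, the sum in (16) is at most

$$4h(\Lambda^2+\Lambda_i^2+\Lambda_j^2)/\tau\le12R(1+\Delta).$$

Thus (12) holds with an absolute constant $C_0$. The proof of Theorem 2 then applies with $R$ in place of $r$, and (15) follows. ∎
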